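\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bb}{\boldsymbol\beta}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Private Information Retrieval from Locally Repairable Databases:\\ A Short Proof via Frobenius Eigenspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study private information retrieval (PIR) from a database stored with a maximally recoverable locally repairable code with $g$ local groups, locality $r$, local distance $\delta$ and dimension $k$, where each local group is one server. Put $N=gr$. Mart\'inez-Pe\~nas proved that, if $k+rt\le N$ and $q>\max\{r+\delta-3,g\}$ is a prime power, then some such code over $\F_{q^r}$ admits a PIR scheme of rate $(N-k-rt+1)/N$ against $t$ colluding servers. We give a short, self-contained proof of this theorem, with the same storage code, response rule and parameters. Each server is assigned an eigenspace of the map $w\mapsto w^{q^r}$ on the algebraic closure of $\F_q$. Maximal recoverability, file reconstruction and privacy then all follow from one interpolation lemma, which is proved by counting the roots of an ordinary polynomial. The argument needs no theory of skew polynomials, of the sum-rank metric or of matrix products of codes.
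\end{abstract}

\section{Introduction} \label{sec intro}

A private information retrieval (PIR) scheme \cite{chor} lets a user obtain one of $m$ files from a set of servers without disclosing which file is wanted. Its \textit{rate} is the ratio of the file size to the size of the download. For files stored with an $(N,k)$ generalized Reed--Solomon code, Freij-Hollanti, Gnilke, Hollanti and Karpuk \cite{FGHK} reached the rate $(N-k-\tau+1)/N$ against $\tau\le N-k$ colluding servers. They mask the queries with random polynomials. The masks contribute only a polynomial of low degree to the responses, and the user can remove it. Tajeddine, Wachter-Zeh and Hollanti \cite{TWH} carried this idea over to Gabidulin codes \cite{gabidulin}, with composition of linearized polynomials in place of multiplication. A Gabidulin code of length $N$, however, needs an alphabet of size at least $q^N$.

In a locally repairable code (LRC) \cite{GHSY,kamath}, the symbols are divided into $g$ local groups, and $\delta-1$ erasures in a group can be repaired from its other $r$ symbols. A maximally recoverable (MR) LRC \cite{blaum,GHJY} also corrects every erasure pattern that this layout and its dimension allow. Mart\'inez-Pe\~nas \cite[Th.~3]{MP} treated each local group as a server and showed that the MR-LRCs of \cite{MPK} support PIR against $t$ colluding servers at rate
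\begin{equation} \label{eq rate}
R=\frac{N-k-rt+1}{N}, \qquad \textrm{where } N=gr \textrm{ and } k+rt\le N.
\end{equation}
The alphabet is only $\F_{q^r}$, for any prime power $q>\max\{r+\delta-3,g\}$.

That proof has two layers. The first, imported from \cite{MPK}, gives maximal recoverability and all the MDS properties that the scheme uses. It rests on the fact that linearized Reed--Solomon (LRS) codes have maximum sum-rank distance \cite{LRS}, which comes from the Lam--Leroy theory of roots of skew polynomials \cite{LL}. Later proofs of the underlying root bound go through conjugacy classes and centralizers \cite[Th.~2.17]{GG}, or through greatest common right divisors \cite[Th.~3.10]{neri}. The second layer \cite[Sec.~3]{MP} introduces a coordinate-wise matrix product and shows that the product of two LRS codes is an LRS code.

In this work, both layers are replaced by one observation. A linearized polynomial with coefficients in $\F_{q^r}$ preserves each eigenspace of the $\F_q$-linear map $w\mapsto w^{q^r}$ on $\overline{\F}_q$. Different eigenspaces are linearly independent, so we may interpolate on them exactly as for a Gabidulin code. Yet each eigenspace has only $q^r$ elements, so each value fits in one symbol of $\F_{q^r}$. The first layer thus reduces to a count of roots (Lemma~\ref{lemma interpolation}), and the second to substituting one polynomial into another. Beyond this we use only elementary linear algebra and basic facts on finite fields.

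Our contribution is the proof. The theorem is that of \cite{MP}, the code is that of \cite{MPK}, and the masking of the queries follows \cite{FGHK,TWH,MP}. The closest precedent that we know for the observation above is due to Pratihar and Randrianarisoa \cite[Th.~52]{PR}. They derive LRS codes and their distance from Gabidulin-type codes for an automorphism of a rational function field, where the blocks are separated by powers of the variable. We lift to $\overline{\F}_q$ instead, where the automorphism is itself a polynomial and counting roots is enough. Eigenspaces have also been used to count roots of linearized and skew polynomials, by way of companion matrices \cite{MS,neri}, and roots of skew polynomials in extension fields are studied in \cite{BM}. Obtaining MR-LRCs from Gabidulin codes and local MDS codes is the method of \cite{calis}.

Section~\ref{sec model} recalls the model. Section~\ref{sec eigenspaces} contains the interpolation lemma and the storage code. Section~\ref{sec scheme} gives the scheme and concludes with Theorem~\ref{th main} and an example. Section~\ref{sec further}, which the proof does not depend on, matches our objects with those of \cite{MP}.

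\section{The model for PIR from MR-LRC databases} \label{sec model}

Write $[n]=\{1,\ldots,n\}$. Throughout, $g,r,\delta,k,t,m$ are positive integers and $q$ is a prime power such that
$$ k+rt\le N=gr \qquad \textrm{and} \qquad q>\max\{r+\delta-3,g\}. $$
We put $n=g(r+\delta-1)$ and fix an ordered basis $\bb=(\beta_1,\ldots,\beta_r)$ of $\F_{q^r}$ over $\F_q$. Functions are applied to vectors entry by entry.

\begin{definition}[\textbf{MR-LRCs \cite{GHSY,kamath,blaum,GHJY}}] \label{def MR}
Let $[n]$ be partitioned into \textit{local groups} $\Gamma_1,\ldots,\Gamma_g$ of size $r+\delta-1$. A linear code $\CC\subseteq\F_{q^r}^n$ is an \textit{LRC with $(r,\delta)$ localities} if each nonzero word of each restriction $\CC_{\Gamma_j}$ has Hamming weight at least $\delta$. It is an \textit{MR-LRC} if, moreover, the restriction $\CC_\Delta$ is MDS for every $\Delta\subseteq[n]$ that has exactly $r$ elements in each local group.
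\end{definition}

The database consists of $m$ files in $\F_{q^r}^{b\times k}$, where $b$ is called the \textit{folding parameter}. Row $v$ of file $\ell$ is labelled $(\ell,v)\in[m]\times[b]$. All rows are encoded with a generator matrix $G_{out}\diag(A,\ldots,A)$, where $G_{out}\in\F_{q^r}^{k\times N}$ and $A\in\F_q^{r\times(r+\delta-1)}$ generates an MDS code and begins with the identity matrix. Server $j$ holds the coordinates in $\Gamma_j$. We denote by $\mathbf{z}_j^{\ell,v}\in\F_{q^r}^r$ its first $r$ symbols of the encoded row $(\ell,v)$.

For $\mathbf{z}\in\F_{q^r}^r$, let $\varphi_{\mathbf{z}}:\F_{q^r}\to\F_{q^r}$ be the $\F_q$-linear map with $\varphi_{\mathbf{z}}(\bb)=\mathbf{z}$.

\begin{definition}[\textbf{PIR schemes \cite[Sec.~2]{MP}}] \label{def PIR}
A \textit{PIR scheme} retrieves any file $i\in[m]$ in $s$ iterations. In each iteration, server $j$ receives a random \textit{query}, made of one vector $\mathbf{q}_j^{\ell,v}\in\F_{q^r}^r$ per row, and returns the \textit{response}
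\begin{equation} \label{eq response}
\mathbf{r}_j=\sum_{\ell,v}\varphi_{\mathbf{z}_j^{\ell,v}}\big(\mathbf{q}_j^{\ell,v}\big)\in\F_{q^r}^r .
\end{equation}
The responses from the $s$ iterations must determine file $i$. The \textit{rate} is $R=bk/(Ns)$. The scheme \textit{protects against $t$ colluding servers} if, in each iteration, the joint distribution of the queries to any $t$ servers does not depend on $i$.
\end{definition}

In \cite{MP}, a summand of (\ref{eq response}) is written as $M_{\bb}^{-1}(M_{\bb}(\mathbf{z})M_{\bb}(\mathbf{q}))$, where the columns of $M_{\bb}(\mathbf{z})\in\F_q^{r\times r}$ are the coordinates of the entries of $\mathbf{z}$ in the basis $\bb$. This is the same rule, because $M_{\bb}(\mathbf{z})$ is the matrix of $\varphi_{\mathbf{z}}$ in that basis.

\section{Linearized polynomials on Frobenius eigenspaces} \label{sec eigenspaces}

\subsection{Interpolation}

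For $d\ge1$, consider the space of linearized polynomials \cite{ore}
$$ \PP_d=\big\{f_0X+f_1X^q+\cdots+f_{d-1}X^{q^{d-1}} \mid f_0,\ldots,f_{d-1}\in\F_{q^r}\big\}. $$
Each of them defines an $\F_q$-linear map on the algebraic closure $\overline{\F}_q$. Since $f(h(X))=\sum_{e,e'}f_eh_{e'}^{q^e}X^{q^{e+e'}}$, we have
\begin{equation} \label{eq composition}
f\circ h\in\PP_{d+d'-1} \qquad \textrm{for } f\in\PP_d \textrm{ and } h\in\PP_{d'}.
\end{equation}

As $q>g$, we may choose distinct $\lambda_1,\ldots,\lambda_g\in\F_q^*$. For each $j\in[g]$, pick $\alpha_j\in\overline{\F}_q$ with $\alpha_j^{q^r-1}=\lambda_j$, and set
$$ W_j=\{w\in\overline{\F}_q \mid w^{q^r}=\lambda_jw\}=\alpha_j\F_{q^r}. $$
The two descriptions agree because $w^{q^r}=\lambda_jw$ is equivalent to $(w/\alpha_j)^{q^r}=w/\alpha_j$.

\begin{lemma} \label{lemma interpolation}
Every $f\in\PP_d$ maps each $W_j$ into itself. Moreover, let $w_1\in W_{j_1},\ldots,w_d\in W_{j_d}$, and assume that the points taken from any one $W_j$ are linearly independent over $\F_q$. Then
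$$ \PP_d\longrightarrow W_{j_1}\times\cdots\times W_{j_d}, \qquad f\mapsto(f(w_1),\ldots,f(w_d)), $$
is an $\F_{q^r}$-linear bijection.
\end{lemma}

\begin{proof}
The coefficients of $f$ lie in $\F_{q^r}$, so $f(w)^{q^r}=f(w^{q^r})=f(\lambda_jw)=\lambda_jf(w)$ for $w\in W_j$.

The $W_j$ are eigenspaces of one $\F_q$-linear map for distinct eigenvalues, so their sum is direct. Hence $w_1,\ldots,w_d$ are linearly independent over $\F_q$. If $f$ vanishes at these points, it vanishes at all $q^d$ points of their span, and so $f=0$ because $\deg f\le q^{d-1}$. The evaluation map is therefore injective, and both sides have dimension $d$ over $\F_{q^r}$.
\end{proof}

\subsection{The storage code}

A matrix $A$ as in Section~\ref{sec model} exists because $r+\delta-1\le q+1$. Indeed, by the Vandermonde determinant, any $r$ of the $q+1$ vectors $(0,\ldots,0,1)$ and $(1,a,\ldots,a^{r-1})$, $a\in\F_q$, are linearly independent. Take $r+\delta-1$ of them as columns and row reduce.

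\begin{construction} \label{construction}
Identify a row $(f_0,\ldots,f_{k-1})\in\F_{q^r}^k$ with the polynomial $f=\sum_ef_eX^{q^e}\in\PP_k$. For this row, server $j$ stores
$$ \alpha_j^{-1}f(\alpha_j\bb A)=\mathbf{z}_jA, \qquad \textrm{where } \mathbf{z}_j=\alpha_j^{-1}f(\alpha_j\bb). $$
Let $\CC$ be the resulting code.
\end{construction}

The stored symbols lie in $\F_{q^r}$ by Lemma~\ref{lemma interpolation}. The map $f\mapsto(\mathbf{z}_1,\ldots,\mathbf{z}_g)$ is $\F_{q^r}$-linear, and its matrix is our $G_{out}$.

\begin{corollary} \label{cor MR}
The code $\CC\subseteq\F_{q^r}^n$ is a $k$-dimensional MR-LRC with $(r,\delta)$ localities.
\end{corollary}

\begin{proof}
Any $r$ columns of $A$ are linearly independent, so any $r$ entries of $\alpha_j\bb A$ form an $\F_q$-basis of $W_j$. A word of $\CC_{\Gamma_j}$ with $r$ zeros thus comes from an $f$ that vanishes on $W_j$, and is zero. Hence nonzero words have weight at least $\delta$. For the same reason, Lemma~\ref{lemma interpolation} applies to any $k$ coordinates with at most $r$ in each local group, and shows that they determine $f$. As $k\le N$, this gives $\dim\CC=k$ and the MDS property of every $\CC_\Delta$.
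\end{proof}

\subsection{Responses as evaluations}

From now on, let $(w_1,\ldots,w_N)=(\alpha_1\bb,\ldots,\alpha_g\bb)$. The \textit{position} $p\in[N]$ belongs to server $j(p)=\lceil p/r\rceil$, and $w_p\in W_{j(p)}$. Lemma~\ref{lemma interpolation} applies to any $d$ of these $N$ points.

With $f$ and $\mathbf{z}_j$ as in Construction~\ref{construction}, we have
$$ \varphi_{\mathbf{z}_j}(y/\alpha_j)=f(y)/\alpha_j \qquad \textrm{for all } y\in W_j, $$
since both sides are $\F_q$-linear in $y$ and agree on the basis $\alpha_j\bb$. Let us therefore transmit an element $y\in W_j$, to or from server $j$, as the symbol $y/\alpha_j\in\F_{q^r}$. Write $f^{\ell,v}\in\PP_k$ for the row $(\ell,v)$. An iteration in Definition~\ref{def PIR} now reads as follows. At each position $p$, the user submits one point $y_p^{\ell,v}\in W_{j(p)}$ per row, and receives
\begin{equation} \label{eq evaluation}
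\rho_p=\sum_{\ell,v}f^{\ell,v}\big(y_p^{\ell,v}\big)\in W_{j(p)}.
\end{equation}

\section{The PIR scheme} \label{sec scheme}

\subsection{Queries, responses and reconstruction}

Put
\begin{equation} \label{eq parameters}
c=N-k-rt+1, \qquad b=\frac{\lcm(k,c)}{k}, \qquad s=\frac{\lcm(k,c)}{c},
\end{equation}
so that $1\le c\le N$ and $bk=sc$. The user will collect $bk$ values, $c$ per iteration and $k$ per row. Value number $\mu\in[bk]$ is collected in iteration $\lceil\mu/c\rceil$, from row $\lceil\mu/k\rceil$ of the desired file, at the position congruent to $\mu$ modulo $N$. Let $J_u^v\subseteq[N]$ be the set of positions so assigned to iteration $u$ and row $v$. Any $c$ or $k$ consecutive integers are distinct modulo $N$. Hence:
\begin{enumerate}
\item for each $u\in[s]$, the sets $J_u^1,\ldots,J_u^b$ are disjoint and their union $J_u$ has size $c$;
\item for each $v\in[b]$, the union of $J_1^v,\ldots,J_s^v$ has size $k$.
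\end{enumerate}
To retrieve file $i$, iteration $u$ proceeds as follows.

\textbf{Step 1, Queries:} For every row, draw $h^{\ell,v}\in\PP_{rt}$ uniformly at random, independently across rows and iterations. Submit the points
$$ y_p^{\ell,v}=\begin{cases} h^{\ell,v}(w_p)+w_p & \textrm{if } \ell=i \textrm{ and } p\in J_u^v,\\ h^{\ell,v}(w_p) & \textrm{otherwise.}\end{cases} $$
They lie in $W_{j(p)}$ by Lemma~\ref{lemma interpolation}.

\textbf{Step 2, Responses:} Let $H=\sum_{\ell,v}f^{\ell,v}\circ h^{\ell,v}$. By (\ref{eq composition}), we have $H\in\PP_{k+rt-1}=\PP_{N-c}$. Since the $f^{\ell,v}$ are additive, (\ref{eq evaluation}) and Item~1 give
$$ \rho_p=\begin{cases} H(w_p)+f^{i,v}(w_p) & \textrm{if } p\in J_u^v,\\ H(w_p) & \textrm{if } p\notin J_u.\end{cases} $$

\textbf{Step 3, File reconstruction:} By Lemma~\ref{lemma interpolation} with $d=N-c$, the responses at the $N-c$ positions outside $J_u$ determine $H$. Subtracting $H(w_p)$ from the other responses yields $f^{i,v}(w_p)$ for all $v\in[b]$ and $p\in J_u^v$. After the $s$ iterations, each $f^{i,v}$ is known at $k$ positions by Item~2. By Lemma~\ref{lemma interpolation} with $d=k$, this determines every row of file $i$.

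\textbf{Proof of privacy:} Any $t$ servers own a set $S$ of $rt$ positions. By Lemma~\ref{lemma interpolation} with $d=rt$, the vector $(h^{\ell,v}(w_p))_{p\in S}$ is uniform on the group $\prod_{p\in S}W_{j(p)}$. For each fixed $i$, the vector $(y_p^{\ell,v})_{p\in S}$ is a fixed translate of it, and so is uniform too. These vectors are independent across rows and iterations. Thus the queries seen by the $t$ servers over all $s$ iterations are jointly uniform, whatever $i$ is.

\subsection{Parameters and complexity} \label{subsec summary}

The rate is $bk/(Ns)=c/N$. To count operations, recall that $y\in W_j$ is handled as the symbol $y/\alpha_j$. Every evaluation or interpolation above is then a multiplication by a matrix over $\F_{q^r}$ that depends only on the public parameters. We regard these matrices as given, as \cite{MP} does for its generator and parity-check matrices.
\begin{enumerate}
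\item Queries: Each of the $bsm$ masks is evaluated with one $rt\times N$ matrix, for a total of $\OO(bsmN^2)$ operations in $\F_{q^r}$.
\item Responses: Each server computes $bsm$ summands of (\ref{eq response}), each a product of two $r\times r$ matrices over $\F_q$. This takes $\OO(bsmr^3)$ operations in $\F_q$.
\item Reconstruction: In each iteration, one $(N-c)\times c$ matrix takes the values of $H$ outside $J_u$ to its values on $J_u$. At the end, each row needs one $k\times k$ matrix. Since $bk^2=sck\le scN$, the total is $\OO(scN)$ operations in $\F_{q^r}$.
\end{enumerate}

Together with Corollary~\ref{cor MR}, this completes the proof of the main theorem of \cite{MP}.

\begin{theorem}[\textbf{\cite[Th.~3]{MP}}] \label{th main}
Let $g,r,\delta,k,t,m$ be positive integers with $k+rt\le N=gr$, and let $q>\max\{r+\delta-3,g\}$ be a prime power. Put $n=g(r+\delta-1)$ and define $c,b,s$ by (\ref{eq parameters}). There is a $k$-dimensional MR-LRC $\CC\subseteq\F_{q^r}^n$ with $(r,\delta)$ localities such that a database of $m$ files encoded with $\CC$ admits a PIR scheme, in the sense of Definition~\ref{def PIR}, with folding parameter $b$, with $s$ iterations and with rate
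$$ R=\frac{N-k-rt+1}{N}. $$
The scheme protects against $t$ colluding servers, even if they pool the queries of all iterations. Given the public matrices, it uses $\OO(bsmN^2)$ operations in $\F_{q^r}$ for the queries, $\OO(bsmr^3)$ operations in $\F_q$ per server for the responses, and $\OO(scN)$ operations in $\F_{q^r}$ for the reconstruction.
\end{theorem}

The statement in \cite{MP} looks different in two places. First, its operation counts are derived for $b=1$, with the responses counted for one server, and the text preceding it notes that folding multiplies them by $b$. We display this factor where it is needed. Second, its table has $N-k+rt+1$ in the formulas for $b$ and $s$. This is a misprint for $c$, the value used by the scheme there.

\subsection{An example}

Take the parameters of the example in \cite{MP}, namely $q=3$, $g=r=\delta=k=2$ and $t=1$. Then $N=4$, $c=b=1$ and $s=2$. Let $\gamma$ be a primitive element of $\F_9$, let $\alpha^2=\gamma$, and let $\bb=(1,\gamma)$. Since $\alpha^8=-1$, the eigenspaces of $w\mapsto w^9$ for the eigenvalues $1$ and $-1$ are $W_1=\F_9$ and $W_2=\alpha\F_9$. The points $(w_1,\ldots,w_4)=(1,\gamma,\alpha,\alpha\gamma)$ form a basis of $\F_{81}$ over $\F_3$. Evaluating $X$ and $X^3$ at them, and dividing the second block by $\alpha$, gives
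$$ G_{out}=\left(\begin{array}{cc|cc} 1&\gamma&1&\gamma\\ 1&\gamma^3&\gamma&-1\end{array}\right)\in\F_9^{2\times4}. $$
In iteration $u\in\{1,2\}$, the user adds $w_u$ to the mask of file $i$ at position $u$. The other three responses determine $H=H_0X+H_1X^3+H_2X^9$, and $\rho_u-H(w_u)=f^{i,1}(w_u)$. The two values $f^{i,1}(1)$ and $f^{i,1}(\gamma)$ then give the file.

\section{Further considerations} \label{sec further}

\subsection{Relation to linearized Reed--Solomon codes}

Let $\gamma$ be a primitive element of $\F_{q^r}$, put $a_j=\gamma^{j-1}$, and choose $\alpha_j$ with $\alpha_j^{q-1}=a_j$. The elements $\lambda_j=\alpha_j^{q^r-1}=\gamma^{(j-1)(q^r-1)/(q-1)}$ lie in $\F_q^*$ and are distinct because $g\le q-1$, so this choice is allowed in Section~\ref{sec eigenspaces}. The entries of $G_{out}$ are then
$$ \alpha_j^{-1}(\alpha_j\beta_\kappa)^{q^e}=\beta_\kappa^{q^e}a_j^{(q^e-1)/(q-1)}, \qquad 0\le e<k,\quad j\in[g],\quad \kappa\in[r]. $$
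This is the generator matrix of the LRS code used in \cite{MP,MPK}. Hence Theorem~\ref{th main} holds for the very storage code of those works. The formula also shows that an implementation never has to compute outside $\F_{q^r}$.

\subsection{Comparison of the two proofs}

The proof in \cite{MP} invokes the theorem of \cite{MPK} for three codes, of dimensions $k$, $rt$ and $k+rt-1$. Here these are the cases $d=k$, $d=rt$ and $d=N-c$ of Lemma~\ref{lemma interpolation}.

The results on products in \cite[Sec.~3]{MP} are needed there because server $j$ evaluates polynomials in its own operator $x\mapsto a_jx^q$. Under $x\mapsto\alpha_jx$, these $g$ operators become restrictions of the single map $w\mapsto w^q$, since $\alpha_ja_jx^q=(\alpha_jx)^q$. All servers therefore evaluate the same ordinary polynomial, and (\ref{eq composition}) and (\ref{eq evaluation}) are all that remains of those results. Linearized polynomials under composition do form a skew polynomial ring, but the degree bound (\ref{eq composition}) is the only property of that ring that we use.

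\begin{thebibliography}{99}
\small

\bibitem{BM} T.~Baumbaugh and F.~Manganiello. Matroidal root structure of skew polynomials over finite fields. \textit{J. Discrete Math. Sci. Cryptogr.}, 22, 2019.

\bibitem{blaum} M.~Blaum, J.~L. Hafner and S.~Hetzler. Partial-MDS codes and their application to RAID type of architectures. \textit{IEEE Trans. Inform. Theory}, 59(7), 2013.

\bibitem{calis} G.~Calis and O.~O. Koyluoglu. A general construction for PMDS codes. \textit{IEEE Commun. Lett.}, 21(3), 2017.

\bibitem{chor} B.~Chor, O.~Goldreich, E.~Kushilevitz and M.~Sudan. Private information retrieval. \textit{J. ACM}, 45(6), 1998.

\bibitem{FGHK} R.~Freij-Hollanti, O.~W. Gnilke, C.~Hollanti and D.~A. Karpuk. Private information retrieval from coded databases with colluding servers. \textit{SIAM J. Appl. Algebra Geom.}, 1(1), 2017. arXiv:1611.02062.

\bibitem{gabidulin} E.~M. Gabidulin. Theory of codes with maximum rank distance. \textit{Problems Inform. Transmission}, 21(1), 1985.

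\bibitem{GHJY} P.~Gopalan, C.~Huang, B.~Jenkins and S.~Yekhanin. Explicit maximally recoverable codes with locality. \textit{IEEE Trans. Inform. Theory}, 60(9), 2014. arXiv:1307.4150.

\bibitem{GHSY} P.~Gopalan, C.~Huang, H.~Simitci and S.~Yekhanin. On the locality of codeword symbols. \textit{IEEE Trans. Inform. Theory}, 58(11), 2012.

\bibitem{GG} S.~Gopi and V.~Guruswami. Improved maximally recoverable LRCs using skew polynomials. arXiv:2012.07804.

\bibitem{kamath} G.~M. Kamath, N.~Prakash, V.~Lalitha and P.~V. Kumar. Codes with local regeneration and erasure correction. \textit{IEEE Trans. Inform. Theory}, 60(8), 2014.

\bibitem{LL} T.~Y. Lam and A.~Leroy. Vandermonde and Wronskian matrices over division rings. \textit{J. Algebra}, 119(2), 1988.

\bibitem{LRS} U.~Mart\'inez-Pe\~nas. Skew and linearized Reed--Solomon codes and maximum sum rank distance codes over any division ring. \textit{J. Algebra}, 504, 2018. arXiv:1710.03109.

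\bibitem{MP} U.~Mart\'inez-Pe\~nas. Private information retrieval from locally repairable databases with colluding servers. \textit{Finite Fields Appl.}, 96:102421, 2024. arXiv:1901.02938. Numbering refers to the revised manuscript.

\bibitem{MPK} U.~Mart\'inez-Pe\~nas and F.~R. Kschischang. Universal and dynamic locally repairable codes with maximal recoverability via sum-rank codes. \textit{IEEE Trans. Inform. Theory}, 65(12), 2019. arXiv:1809.11158.

\bibitem{MS} G.~McGuire and J.~Sheekey. A characterization of the number of roots of linearized and projective polynomials in the field of coefficients. \textit{Finite Fields Appl.}, 57, 2019.

\bibitem{neri} A.~Neri. Twisted linearized Reed--Solomon codes: A skew polynomial framework. arXiv:2105.10451.

\bibitem{ore} O.~Ore. On a special class of polynomials. \textit{Trans. Amer. Math. Soc.}, 35(3), 1933.

\bibitem{PR} R.~Pratihar and T.~H. Randrianarisoa. Constructions of optimal rank-metric codes from automorphisms of rational function fields. arXiv:1907.05508.

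\bibitem{TWH} R.~Tajeddine, A.~Wachter-Zeh and C.~Hollanti. Private information retrieval over random linear networks. arXiv:1810.08941.

\end{thebibliography}

\end{document}
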